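# The Variational Dropout Penalty Follows from Scale Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Gaussian dropout fits a Gaussian to each weight of a neural network under a log-uniform prior [4]. Hron, Matthews and Ghahramani [2] showed that the posterior of this model is generally improper, and found exact formulas for the penalty term of its objective and for the gradient of that term. We reprove all their numbered results, with the same constants, from the scale invariance of the prior. Scale invariance reduces the heat equation, which Gaussian expectations obey, to $f''+2xf'=2$. This is the differential equation of the Dawson integral, so the gradient formula follows without any series expansion, and the two closed forms become short verifications. The non-central chi-squared distribution, the exponential integral identities and the computer algebra of the original proof are not needed.

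## 1 Introduction

Variational dropout [4, 7] maximises the expected log likelihood under a factorised Gaussian, less a penalty $\mathrm{KL}(q(w)\|p(w))$ for each weight $w$. Here $q(w)=\mathcal N(\mu,\sigma^2)$, and $p(w)=C/|w|$ with $C>0$ is the log-uniform prior. Three numbered results about this model are given in [2] and restated in [3]: the posterior is improper (Proposition 1), the penalty and its gradient have exact expressions (Remark 1), and the penalty increases strictly with $\mu^2/(2\sigma^2)$ (Remark 2). We keep this numbering. Almost all the work in [2] goes into Remark 1, and that is where the main simplification lies.

Our starting point is that the measure $p(w)\,dw$ is unchanged by $w\mapsto\lambda w$ for every $\lambda>0$. This symmetry makes the penalty depend only on $\mu/\sigma$, which is why the prior was chosen in [4]. In Section 2, we combine the symmetry with Fatou's lemma to obtain Proposition 1. In Section 3, we combine it with the heat equation to obtain Remarks 1 and 2, and compare the argument with earlier ones. The results belong to the cited authors, and our contribution is the derivation. Appendix A contains complete proofs.

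## 2 Scale invariance and the improper posterior

Split the $D$ weights into one weight $w$ and the remainder $V\in\mathbb R^{D-1}$. Let $L(w,V)\ge0$ be the likelihood, a Borel function, and let $p(V)$ be the product of log-uniform densities. The posterior is proper only if
$$Z=\iint L(w,V)\,p(w)\,p(V)\,dw\,dV$$
is finite.

**Proposition 1** ([2]). *Suppose that $w\mapsto L(w,V)$ is continuous and non-zero at $w=0$, for every $V$ in a Borel set $B$ of positive Lebesgue measure. Then $Z=\infty$. (If $D=1$, omit $V$ and $B$.)*

The statement in [2] leaves the range of $V$ implicit, and its proof uses the hypothesis at every $V$. That is the case $B=\mathbb R^{D-1}$ above.

The idea is that rescaling $w$ flattens the likelihood towards $L(0,V)$ while leaving $Z$ unchanged. Hence $Z$ is at least a positive multiple of the total prior mass. The original proof is already short, so the gain here is modest: no threshold or neighbourhood has to be chosen, and their dependence on $V$ never arises.

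## 3 Pseudo KL divergence as a similarity solution

Since $p$ is not a probability density, we follow [2] in calling $\mathrm{KL}(q\|p):=\mathbb E_q[\log q(w)-\log p(w)]$ a *pseudo* KL divergence. Below, $\psi$ is the digamma function, $\gamma$ is Euler's constant, $M$ is Kummer's function, and $D_+(x)=e^{-x^2}\int_0^xe^{t^2}dt$ is the Dawson integral.

**Remark 1** ([2]). *Let $q=\mathcal N(\mu,\sigma^2)$ with $\sigma>0$, let $p(w)=C/|w|$, and put $u=\mu^2/(2\sigma^2)$. Then*
$$\mathrm{KL}(q\|p)=-\frac12\log(2\pi e)-\log C+\frac12\Big(\log2+e^{-u}\sum_{k=0}^\infty\frac{u^k}{k!}\,\psi(1/2+k)\Big),\tag{1}$$
$$\mathrm{KL}(q\|p)=-\frac12\log(\pi e)-\log C-\frac12\Big(\frac{\partial}{\partial a}M(a;1/2;-u)\Big|_{a=0}+\gamma+2\log2\Big).\tag{2}$$
*This function of $u$ is continuously differentiable on $[0,\infty)$, with*
$$\nabla_u\mathrm{KL}(q\|p)=\begin{cases}1&u=0,\\ D_+(\sqrt u)/\sqrt u&u>0.\end{cases}\tag{3}$$

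**Remark 2** ([2]). *In the same setting, $\mathrm{KL}(q\|p)$ is a strictly increasing function of $u\in[0,\infty)$.*

The entropy of $q$ is explicit, so both statements concern only $\mathbb E_q\log|w|$. We deduce them from one lemma.

**Lemma 1.** *Let $f(x)=\mathbb E\log|X|$, where $X\sim\mathcal N(x,1/2)$. Then $f$ is smooth and even, and $f'=2D_+$.*

To see why, regard $\mathbb E_q\log|w|$ as a function of $\mu$ and $v=\sigma^2$. It solves the heat equation $\partial_v=\frac12\partial_\mu^2$, because the Gaussian density does. By scaling, it equals $\frac12\log(2v)+f(\mu/\sqrt{2v})$. Substituting the second fact into the first gives
$$f''(x)+2xf'(x)=2,\tag{4}$$
and the integrating factor $e^{x^2}$ yields $f'=2D_+$.

Both ingredients are classical. The heat equation for Gaussian expectations is a case of Price's theorem [12] and is familiar in variational inference [10]. Reducing that equation by scaling is the textbook method of similarity solutions [1, Section 2.3.1]. We have not seen the two combined to prove Remark 1.

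The proof in [2] starts from the series. It writes $w^2/\sigma^2$ as a non-central chi-squared variable, expands its law as a Poisson mixture, and inserts the logarithmic moments of the central chi-squared laws. This gives Equation (1), as it had earlier in [11, Equation (7)]; closed forms for both even and odd degrees of freedom appear in [8]. The identities that lead from the series to Equations (2) and (3) are then taken from Wolfram|Alpha and checked numerically, and convergence is shown through two exponential integral identities.

We proceed in the opposite order. Equation (3) and Remark 2 come first, and use no series and no property of $D_+$ beyond its definition. Equations (1) and (2) then hold because each has the correct derivative and the correct value at zero. Only one logarithmic moment is evaluated, at $\mu=0$, and only to fix the additive constant. The one calculation we retain from [2] is the use of the digamma recurrence to differentiate the series in Equation (1). The expression of the penalty as an integral of $D_+$, which is our first step, was recorded in [5] as a consequence of [3].

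Other known results also lead to parts of Remark 1, at a higher cost. Differentiating the formula for $\mathbb E|w|^\nu$ in [13] at $\nu=0$ gives Equation (2), but that formula is derived from a tabulated parabolic cylinder integral and Kummer's transformation. The integral representation of the logarithm studied in [6] requires the Laplace transform of $w^2$, an exchange of integrals, and a reduction of the resulting integral.

Closest to our argument is the classical identification of the Hilbert transform of a Gaussian with $D_+$ (see [9, Chapter 7]), which can be proved through the same differential equation. It is equivalent to Lemma 1, but using it means differentiating $\log|w|$ across its singularity and handling a principal value. In our proof, every derivative under an integral sign falls on the smooth Gaussian density.

## 4 Conclusion

One symmetry of the log-uniform prior accounts for all three numbered results of [2]. Together with the infinite mass of the prior, it makes the posterior improper. Together with the heat equation, it determines the penalty up to an additive constant, so the exact gradient and its positivity follow from a first order linear equation for $f'$.

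## A Proofs

*Standard facts, needed only for Equations (1) and (2)* [9, Chapters 5 and 13]*:* $\psi=\Gamma'/\Gamma$, $\psi(t+1)=\psi(t)+1/t$, $\Gamma(1/2)=\sqrt\pi$, and $\psi(1/2)=-\gamma-2\log2$. Kummer's function is
$$M(a;1/2;z)=\sum_{k\ge0}\frac{(a)_k}{(1/2)_k}\frac{z^k}{k!},$$
where $(a)_k$ is the rising factorial. It is entire in $(a,z)$, equals $1$ when $a=0$ or $z=0$, and satisfies Kummer's equation $zM_{zz}+(\frac12-z)M_z=aM$. In power series, $0^0=1$.

*Proof of Proposition 1.* By scale invariance, $Z=\iint L(w/n,V)\,p(w)\,p(V)\,dw\,dV$ for every $n\ge1$. Restrict to $V\in B$ and let $n\to\infty$. Fatou's lemma and Tonelli's theorem give
$$Z\ \ge\ \int_BL(0,V)\,p(V)\,dV\cdot\int_{\mathbb R}\frac{C}{|w|}\,dw\ =\ \infty,$$
since the first factor is strictly positive. $\square$

*Proof of Lemma 1.* Let $\phi$ be the density of $\mathcal N(\mu,v)$, and put $H(\mu,v)=\int\phi(w)\log|w|\,dw$. We have $\partial_v\phi=\frac12\partial_\mu^2\phi$, as both sides equal $\big((w-\mu)^2-v\big)\phi/(2v^2)$. For $(\mu,v)$ in a compact subset of $\mathbb R\times(0,\infty)$, the density and each of its parameter derivatives have a bound of the form $Ae^{-bw^2}$ with $b>0$, and $e^{-bw^2}\log|w|$ is integrable. We may therefore differentiate under the integral, so $H$ is smooth and $\partial_vH=\frac12\partial_\mu^2H$.

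In particular, $f=H(\cdot,1/2)$ is smooth, and it is even by the symmetry $w\mapsto-w$. Put $x=\mu/\sqrt{2v}$. Since $w/\sqrt{2v}\sim\mathcal N(x,1/2)$,
$$H(\mu,v)=\tfrac12\log(2v)+f(x).\tag{5}$$
The heat equation thus reads
$$\frac{1-xf'(x)}{2v}=\frac{f''(x)}{4v},$$
which is Equation (4). Any even solution $y$ of Equation (4) satisfies $(e^{x^2}y')'=2e^{x^2}$ and $y'(0)=0$, and hence $y'=2D_+$. $\square$

*Proof of Remark 1.* We have $\mathbb E_q\log q=-\frac12\log(2\pi e\sigma^2)$. Equation (5) and the evenness of $f$ therefore give
$$\mathrm{KL}(q\|p)=-\tfrac12\log(\pi e)-\log C+f(\sqrt u).\tag{6}$$

*Equation (3).* Let $g(u)=\int_0^1e^{-u(1-t^2)}dt$. This function is continuous and positive, and $g(0)=1$. Rescaling the integral that defines $D_+$ shows that $D_+(x)=xg(x^2)$, so $g$ is the right-hand side of Equation (3). By Lemma 1,
$$f(\sqrt u)-f(0)=\int_0^{\sqrt u}2xg(x^2)\,dx=\int_0^ug(s)\,ds.$$
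Hence $\nabla_u\mathrm{KL}(q\|p)=g(u)$ on all of $[0,\infty)$, one-sidedly at $0$.

*The constant.* Substituting $s=w^2$,
$$f(0)=\frac2{\sqrt\pi}\int_0^\infty e^{-w^2}\log w\,dw=\frac1{2\sqrt\pi}\int_0^\infty s^{-1/2}e^{-s}\log s\,ds=\tfrac12\psi(1/2).$$

*Equation (1).* Let $S(u)=e^{-u}\sum_{k\ge0}\psi(1/2+k)\,u^k/k!$. The digamma recurrence gives $|\psi(1/2+k)|\le|\psi(1/2)|+2k$, so the power series converges everywhere. Differentiating termwise and using the recurrence again,
$$\frac{d}{dx}\,\frac{S(x^2)}2=xe^{-x^2}\sum_{k\ge0}\frac{\psi(3/2+k)-\psi(1/2+k)}{k!}\,x^{2k}=2e^{-x^2}\sum_{k\ge0}\frac{x^{2k+1}}{k!\,(2k+1)}=2D_+(x),$$
because the last sum is $\int_0^xe^{t^2}dt$. Thus $\frac12S(x^2)$ and $f(x)$ have the same derivative and the same value at $0$, so they coincide. Inserting this in Equation (6) gives Equation (1).

*Equation (2).* Let $m(a,x)=M(a;1/2;-x^2)$. With $z=-x^2$, the chain rule and Kummer's equation give
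$$m_{xx}+2xm_x=-4\big(zM_{zz}+(\tfrac12-z)M_z\big)=-4am.$$
Differentiate in $a$ at $a=0$, where $m=1$. This shows that $y(x):=-\frac12m_a(0,x)$ is an even solution of Equation (4), so $y'=2D_+=f'$. Also $y(0)=0$, since $m(a,0)=1$ for all $a$. Therefore
$$f(x)=y(x)+f(0)=-\tfrac12\big(m_a(0,x)+\gamma+2\log2\big),$$
and inserting this in Equation (6) gives Equation (2). $\square$

*Proof of Remark 2.* The derivative $g$ found above is positive on $[0,\infty)$. $\square$
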